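# Surrogate Regret Bounds Faster than the Square Root Cost Exponentially Many Samples with Every Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate regret bound converts the excess risk of a surrogate loss into that of a discrete target loss. Linear bounds are regarded as ideal, and convex smooth losses attaining them are now known for every discrete target. We ask whether such bounds lead to faster learning, and prove that for kernel machines they force exponentially slower learning. Take any nontrivial discrete target, any convex surrogate, and any prediction link with regret rate $\mathcal O(r^\alpha)$, where $\alpha>1/2$. On softmax regression data in high dimension, with a worst-case input distribution, regularized risk minimization with an intercept needs $\exp(\varepsilon^{-\Omega(1)})$ samples to reach target regret $\varepsilon$. This holds for every kernel and regularization strength fixed in advance. For linear rates the bound is $\exp(\Omega(1/\varepsilon))$, and it is tight for hinge and convolutional Fenchel–Young losses. In contrast, the cross-entropy and squared losses, which have square-root rates, need only $\mathrm{poly}(1/\varepsilon)$ samples. For margin losses we determine the whole trade-off between the regret bound and the sample size, up to a logarithmic factor in the exponent.

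## 1 Introduction

Discrete prediction problems are usually solved by minimizing a convex surrogate loss $L$ over scores $\theta$ and decoding the result with a link $\varphi$. The procedure is justified by a *surrogate regret bound* for the target loss $\ell$: for every score $\theta$ and class distribution $\eta$,

$$\mathtt{Regret}_\ell(\varphi(\theta),\eta)\le\psi\big(\mathtt{Regret}_L(\theta,\eta)\big).\tag{1}$$

The cross-entropy and squared losses have $\psi(r)=\mathcal O(\sqrt r)$, while consistent polyhedral losses have $\psi(r)=\mathcal O(r)$ [9]. Cao, Bao, Feng and An [4] showed that a linear rate is compatible with smoothness for every discrete target. Mohri and Zhong [14] gave further explicit constructions.

The motivation for this line of work is that a better $\psi$ should give a better learning rate for the target. Frongillo and Waggoner [9] ask how the choice of surrogate affects this overall rate, and suggest that polyhedral losses may be optimal. Cao et al. [4, Appendix A] argue that their losses have an advantage in nonparametric problems. These comparisons suppose that the hypothesis class contains a minimizer of the surrogate risk. But the minimizer changes with the surrogate, and a linear rate forces it to jump at the decision boundary. A fair comparison should therefore fix the data model, give each surrogate its best hypothesis class, and measure the target regret itself.

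We carry out this comparison for kernel machines.

**Theorem 1** (Informal version of Theorems 9–11). *Fix a nontrivial discrete target. There is a softmax regression model on which the number of samples needed for target regret $\varepsilon$, in high dimension and with the best kernel, is as follows.*

1. *It is at least $\exp(\varepsilon^{-\Omega(1)})$ for every convex surrogate and link with $\psi(r)=\mathcal O(r^\alpha)$, $\alpha>1/2$.*
2. *It is $\exp(\Theta(1/\varepsilon))$ for every convex surrogate of polynomial growth with a linear rate.*
3. *It is $\mathrm{poly}(1/\varepsilon)$ for the cross-entropy and squared losses.*

*For margin losses in binary classification, the logarithm of the sample size is $\Omega(\psi^{-1}(\varepsilon)/\varepsilon^2)$.*

Thus $1/2$ is the largest regret exponent compatible with polynomial sample complexity. The lower bound concerns the actual target regret, so a sharper analysis than (1) cannot avoid it.

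The proof rests on a dichotomy for feature maps (Section 3.1). If the features can fit many points independently, the machine fits the label noise, and (1) forces the link to follow that noise (Section 3.2). Otherwise there are two nearby parallel slices, on opposite sides of the decision boundary, on which the machine can barely improve on a constant score. Then (1) forces the link to treat both slices alike (Section 3.3). In both cases it is the strength of the regret bound that produces the error.

### 1.1 Related Works

**Surrogate regret bounds.** Bartlett, Jordan and McAuliffe [2] determined the optimal rate for margin losses. Square-root lower bounds on $\psi$ hold under curvature assumptions [9, 12], and linear rates are attained in [4, 8, 9, 14]. Mahdavi, Zhang and Jin [11] observed a trade-off between upper bounds for a family of smoothed hinge losses. These results concern $\psi$ or guarantees derived from it. We bound the number of samples from below.

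**Lower bounds for convex surrogates.** Convex surrogates can fail over a fixed linear class [3, 10]. The closest work to ours is that of Daniely, Linial and Shalev-Shwartz [5], who proved lower bounds over kernels for agnostically learning large-margin halfspaces. Their bounds apply to all convex margin losses alike, so they do not separate one loss from another. They also assume that the learner nearly minimizes the population surrogate risk. Their Section 6 notes that losses tuned to the problem call for overfitting arguments.

We borrow three ideas from [5]: two nearby slices accompanied by a light auxiliary measure, the decay of Legendre polynomials, and the extraction of a low-dimensional part of the feature map. Our contribution is to show that the regret rate decides hardness on a benign model. The argument covers arbitrary targets, vector scores and links, and it assumes nothing about generalization in the surrogate risk. Feldman [7] found a related contrast between linear and nonlinear losses in the model of evolvability. Our upper bounds follow the polynomial kernel method of [16].

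## 2 Preliminaries

We write $\Delta^K$ for the simplex and $\mathbb S^{d-1}$ for the unit sphere of $\mathbb R^d$. An unmarked norm is Euclidean or Hilbert–Schmidt. For a signed measure $\beta$, we write $\beta(h)=\int h\,d\beta$, $|\beta|$ for its variation measure, and $\|\beta\|_1=|\beta|(1)$.

### 2.1 Target Losses and Surrogate Regret Bounds

Let $\mathcal Y=[K]$ be the class space, $\widehat{\mathcal Y}$ a finite prediction space, and $\ell:\widehat{\mathcal Y}\times\mathcal Y\to\mathbb R$ a target loss. Its risk, Bayes risk and regret are

$$R_\ell(t,\eta)=\sum_y\eta_y\ell(t,y),\qquad \underline R_\ell(\eta)=\min_tR_\ell(t,\eta),\qquad \mathtt{Regret}_\ell=R_\ell-\underline R_\ell .$$

The target is *nontrivial* if no single prediction is optimal for all $\eta$.

A surrogate is a function $L:\mathbb R^m\times\mathcal Y\to[0,\infty)$ that is convex in the score. We define $R_L$, $\underline R_L$ and $\mathtt{Regret}_L$ in the same way, with an infimum over scores. A link $\varphi$ maps scores to predictions. It may be randomized, in which case regrets are averaged over its randomness. The pair $(L,\varphi)$ has *rate* $\psi$ if (1) holds on $\mathbb R^m\times\Delta^K$, where $\psi$ is concave and non-decreasing with $\psi(0)=0$.

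### 2.2 The Data Model

**Definition 2** (Crossing curve). A *crossing curve* is a $C^2$ map $\eta:[-1,1]\to\mathrm{relint}(\Delta^K)$ such that $s\mapsto\underline R_\ell(\eta(s))$ is not differentiable at $0$. The model $\mathcal P_d$ consists of the distributions on $\mathbb S^{d-1}\times\mathcal Y$ with an arbitrary marginal and with class distribution $\eta(\langle w,x\rangle+w_0)$ at $x$, where $\|w\|+|w_0|\le1$.

Fix such a curve, and put $\eta_0=\eta(0)$, $v=\eta'(0)$ and $p=\min_{s,y}\eta_y(s)>0$.

Every nontrivial target has an analytic crossing curve. Indeed, $\underline R_\ell$ has a kink at some interior point $\eta_0$ in some direction $v$, and we may take $\eta(s)=\mathrm{softmax}(\ln\eta_0+s\,v/\eta_0)$, with entrywise operations. This is a softmax regression model.

The function $\underline R_\ell(\eta(s))$ is a minimum of finitely many $C^2$ functions, so its derivative jumps downward at $0$. Hence there is $a>0$ such that, for all small $s>0$ and all predictions $t$,

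$$\mathtt{Regret}_\ell(t,\eta(s))+\mathtt{Regret}_\ell(t,\eta(-s))\ge as.\tag{2}$$

### 2.3 Kernel Machines

**Definition 3** (Kernel machine). A *kernel machine* consists of a sample size $n$, a map $\Phi$ from $\mathbb S^{d-1}$ to a Hilbert space, a number $\lambda\ge0$, and a deterministic rule that returns $\hat f(x)=\hat b+\hat W\Phi(x)\in\mathbb R^m$. It has *tolerance* $\zeta$ if $(\hat b,\hat W)$ always minimizes

$$\frac1n\sum_{i=1}^nL\big(b+W\Phi(x_i),y_i\big)+\lambda\|W\|^2\tag{3}$$

to within $\zeta$. It *$\varepsilon$-learns* $\mathcal P_d$ if, for every $P\in\mathcal P_d$, the target regret of $\varphi\circ\hat f$ is at most $\varepsilon$ in expectation over an i.i.d. sample and a test point.

The feature map need not be bounded, continuous or finite-dimensional. Both $\Phi$ and $\lambda$ may depend on $n$, $d$, $\varepsilon$, the losses and the curve.

For small $\varepsilon$, any method that $\varepsilon$-learns $\mathcal P_d$ has

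$$n\ge c/\varepsilon^2,\tag{4}$$

with $c>0$ depending only on $\ell$ and the curve. To see this, take a one-point marginal and class distributions $\eta(\pm s)$ with $s=5\varepsilon/a$. If $ns^2$ is small, the two sample laws are within total variation $1/2$. By (2), the two regrets then sum to at least $as/2>2\varepsilon$.

## 3 The Sample Cost of Fast Surrogate Regret Bounds

We first reduce to two kinds of feature maps and construct a hard distribution for each. We then derive the lower bounds and match them from above. Proofs are deferred to Appendix A.

### 3.1 Construction

A convex risk need not have a minimizer. The free intercept lets us remove this difficulty.

**Lemma 4** (Regular version). *There are a surrogate $\bar L\le L$ and a subspace $Z\subseteq\mathbb R^m$ with the following properties.*

1. *For every compact $\Theta$ and $\zeta>0$, some $b$ satisfies $L(\theta+b,y)\le\bar L(\theta,y)+\zeta$ on $\Theta\times\mathcal Y$.*
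2. *$\bar L$ is constant along $Z$, and $\sum_y\bar L(\cdot,y)$ has bounded sublevel sets in $Z^\perp$.*

By the first property, $L$ and $\bar L$ have the same Bayes risk, and (3) has the same infimum for both. We may therefore evaluate any competitor of $\hat f$ with $\bar L$.

Let $\Delta_p=\{\eta\in\Delta^K:\min_y\eta_y\ge p/2\}$. By the second property, $R_{\bar L}(\cdot,\eta)$ has a minimizer $\theta(\eta)$ of least norm for each $\eta\in\Delta_p$, and these minimizers are bounded. Choose subgradients

$$\xi_y(\eta)\in\partial\bar L(\theta(\eta),y)\quad\text{with}\quad\sum_y\eta_y\xi_y(\eta)=0 .$$

Let $B$ bound $\|\theta(\eta)\|$, $\|\xi_y(\eta)\|$, $\bar L(\theta(\eta),y)$ and $L(0,y)$ over $\Delta_p\times\mathcal Y$. We measure the size of the optimal scores at scale $s$ by

$$u(s)=\sup_{\eta\in\Delta_p}\frac{\|\theta(\eta)\|}{1+\|\eta-\eta_0\|_1/s}\le B.$$

In Sections 3.1–3.3, the positive constants $c,C,s_0,\delta_0$ depend only on $\ell$, the curve and $B$. The values of $c$ and $C$ may change between occurrences.

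Our hard distributions are supported on one finite set $X_0\subset\mathbb S^{d-1}$. On this set we may assume $\lambda=1$, at the price of doubling a positive tolerance $\zeta$. If $\lambda>0$, rescale $\Phi$. If $\lambda=0$, first choose $\lambda>0$ so small that $\lambda\|\hat W\|^2\le\zeta$ for each of the finitely many samples from $X_0\times\mathcal Y$.

**Lemma 5** (Dichotomy). *For every integer $N\ge2$ and every $D>0$, at least one of the following holds.*

- ***Rich features.*** *There are $x_1,\dots,x_N\in X_0$ such that each $\Phi(x_j)$ has distance at least $D$ from the span of the others.*
- ***Poor features.*** *Some subspace of dimension less than $N$ is within distance $D$ of $\Phi(x)$ for every $x\in X_0$.*

### 3.2 Rich Features Overfit

**Proposition 6.** *Suppose that the features are rich and $s=\sqrt{N/n}\le s_0$. For some $P\in\mathcal P_d$ supported on $X_0$, the expected target regret of a machine with tolerance $\zeta$ is at least*

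$$cs-2\psi\big(\zeta+Cs^2+Cu(s)^2N/D^2\big).$$

The hard distribution is uniform on the $N$ points, with the constant class distribution $\eta(-s)$. At a constant fraction of these points, the observed labels resemble $\eta(s)$.

### 3.3 Poor Features Underfit

The next lemma is the core of the construction. As seen through poor features, the difference between two nearby slices is nearly a signed measure of small mass. Moreover, few points are needed to witness this.

**Lemma 7** (Sparse certificate). *Let $d\ge3$ and $0<\delta\le1/12$, and let $X_0$ be a $\delta^2$-net of $\mathbb S^{d-1}$. Suppose that the features are poor and that positive integers $k,M$ satisfy*

$$N\le M\le\delta^2n,\qquad 11k\delta\le1,\qquad n\le\Big(\frac{k}{30d}\Big)^d.\tag{5}$$

*Then there are a unit vector $w$, probability measures $\nu_+,\nu_-$ and a signed measure $\beta$, together supported on at most $12M$ points of $X_0$, such that*

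1. *$|\langle w,x\rangle-3\delta|\le\delta^2$ on the support of $\nu_+$, and $|\langle w,x\rangle+\delta|\le\delta^2$ on that of $\nu_-$;*
2. *$\beta(1)=0$ and $\|\beta\|_1\le11k\delta$;*
3. *$\|(\nu_+-\nu_--\beta)(\Phi)\|\le7D/\sqrt M$.*

The average class distribution over the two slices is close to $\eta(\delta)$. We show that the machine's scores are nearly optimal for this average even on the negative slice, where the truth is close to $\eta(-\delta)$.

**Proposition 8.** *In the setting of Lemma 7, let $\delta\le\delta_0$. There is $P\in\mathcal P_d$ supported on $X_0$, with class distribution $\eta(\langle w,x\rangle)$ and marginal $\mu\ge\nu_-/3$, such that with probability at least $1/2$,*

$$\int\mathtt{Regret}_L\big(\hat f(x),\eta(\delta)\big)\,d\nu_-(x)\le\Gamma:=C\Big(\zeta+k\delta^2+\frac{\delta^2D^2}{M}+u(\delta)\sqrt{\frac Mn}\Big).\tag{6}$$

### 3.4 Exponential Lower Bounds

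Applying the two propositions with the same $N$ and $D$ gives our main result.

**Theorem 9** (Main result). *Fix a discrete target, a crossing curve, and a pair $(L,\varphi)$ with rate $\psi(r)=C_\psi r^\alpha$, where $1/2<\alpha\le1$. Put*

$$\rho=\frac{(2\alpha-1)^2}{\alpha(3-2\alpha)},$$

*so that $\rho>0$, and $\rho=1$ for a linear rate. There are $c,\varepsilon_0>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$ and $d\ge3$. Every kernel machine with tolerance $\varepsilon^{1/\alpha}$ that $\varepsilon$-learns $\mathcal P_d$ satisfies*

$$n\ge\Big(\frac{c}{d\,\varepsilon^{\rho}}\Big)^d\qquad\text{and}\qquad n\ge\exp\big(c\min\{d,\varepsilon^{-\rho}\}\big).$$

The tolerance $\varepsilon^{1/\alpha}$ is the order of surrogate accuracy that (1) calls for. Exact minimizers are included.

### 3.5 The Sharp Trade-off for Margin Losses

Consider the binary 0-1 loss with labels $\pm1$, the sign link, and $L(\theta,y)=\phi(y\theta)$. Call $\phi$ *admissible* if it is convex, nonnegative and differentiable at $0$, with $\phi(0)=1$ and $\phi'(0)<0$. Up to scaling, these are all the nonnegative convex calibrated margin losses [2]. The function

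$$\Psi(z)=1-\inf_\theta\Big[\tfrac{1+z}2\phi(\theta)+\tfrac{1-z}2\phi(-\theta)\Big],\qquad z\in[0,1],$$

is continuous, convex and strictly increasing, with $\Psi(0)=0$. The best possible rate is $\psi(r)=\Psi^{-1}(\min\{r,\Psi(1)\})$ [2]. The ratio $\Psi(\varepsilon)/\varepsilon^2$ therefore measures how far $\phi$ improves on the square root.

**Theorem 10** (Trade-off for margin losses). *There is $c>0$, depending only on the crossing curve, such that the following holds for every admissible $\phi$, every $\varepsilon\in(0,1]$ and every $d\ge3$. Every kernel machine with tolerance $\Psi(\varepsilon)$ that $\varepsilon$-learns $\mathcal P_d$ satisfies*

$$n\ge c\,\exp\Big(c\min\Big\{d,\frac{\Psi(\varepsilon)}{\varepsilon^2}\Big\}\Big).$$

Since $c$ does not depend on $\phi$, the loss may be tuned to $n$, $d$ and $\varepsilon$. If a fixed margin loss needs only $\mathrm{poly}(d,1/\varepsilon)$ samples, then taking $d\asymp1/\varepsilon$ gives $\Psi(\varepsilon)=\mathcal O(\varepsilon^2\ln(1/\varepsilon))$. Its rate is thus $\Omega\big(\sqrt{r/\ln(1/r)}\big)$.

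### 3.6 Matching Upper Bounds

**Theorem 11** (Upper bounds). *Let $\varepsilon\le1/2$. In each of the following cases, for every $d$ and every positive tolerance, some machine with a polynomial kernel $\varepsilon$-learns $\mathcal P_d$ with the stated sample size. The constants $C$ do not depend on $d$, $\varepsilon$ or $\kappa$.*

1. *If $L$ has polynomial growth and $(L,\varphi)$ has a linear rate, then $n\le\exp(C/\varepsilon)$.*
2. *If the curve is analytic and $L$ is the cross-entropy or squared loss with the plug-in link, then $n\le\varepsilon^{-C}$.*
3. *In binary classification with an analytic curve, for each $\kappa\in[1,1/\varepsilon]$ there is an admissible loss with $\kappa/3\le\Psi(\varepsilon)/\varepsilon^2\le\kappa/2$ and $n\le\exp(C\kappa\ln(1/\varepsilon))$.*

Case 1 matches Theorem 9 for linear rates. Case 2 shows that the threshold $\alpha=1/2$ is exact. Case 3 matches Theorem 10 up to a logarithmic factor in the exponent.

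## 4 Example: Multiclass Classification

Take the 0-1 loss on $K$ classes and $\eta(s)=\mathrm{softmax}(s,-s,-1,\dots,-1)$. The first two classes tie at $s=0$, so this is an analytic crossing curve. Compare the cross-entropy loss with the convolutional Fenchel–Young loss of [4]:

$$L_{\rm CE}(\theta,y)=\ln\sum_ie^{\theta_i}-\theta_y,\qquad L_{\rm conv}(\theta,y)=\min_{\pi\in\Delta^K}\ln\sum_ie^{\theta_i+1-\pi_i}-\theta_y .$$

Both are convex and smooth, both use the argmax link, and they differ by at most $1$. For $d\ge1/\varepsilon$, Theorems 9 and 11 give the following comparison.

| Surrogate | Regret rate | Samples with the best kernel |
|---|---|---|
| Cross-entropy, squared | $\sqrt r$ | $\mathrm{poly}(1/\varepsilon)$ |
| Convolutional Fenchel–Young [4] | $r$ | $\exp(\Theta(1/\varepsilon))$ |
| Any consistent polyhedral loss [9] | $r$ | $\exp(\Theta(1/\varepsilon))$ |

For $K=2$, the model is ordinary logistic regression and the last row includes the support vector machine.

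## 5 Discussion

**Where the cost lies.** The bound (1) is unaffected by our results, but the surrogate regret on its right-hand side becomes hard to reduce. A fast rate forces the optimal score to change abruptly across the decision boundary. A kernel that can follow this change for every direction $w$ can also follow label noise.

**Scope.** The lower bounds are worst-case over marginals. The hard marginals are finitely supported, depend on the kernel, and put much of their mass where the class distribution is close to the decision boundary. We make no claim under low-noise conditions. The proofs use an unpenalized intercept and a pair $(\Phi,\lambda)$ fixed before the sample is drawn. They do not cover cross-validation or learned features, and extending them to these cases is open.

**Intermediate rates.** For margin losses with rate $r^\alpha$, Theorem 10 gives the exponent $2-1/\alpha$, which exceeds $\rho$ when $\alpha<1$. We do not know whether this larger exponent holds for all vector-valued surrogates and links.

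## 6 Conclusion

For every nontrivial discrete target, a convex surrogate whose regret exponent exceeds $1/2$ makes kernel learning superpolynomially expensive on a softmax regression model. For the known smooth and polyhedral losses with linear rates, the cost is $\exp(\Theta(1/\varepsilon))$ samples. The square-root rates of the classical losses thus have the best exponent that allows distribution-free kernel learning of this model from polynomially many samples.

## A Deferred Proofs in Section 3

### A.1 Proof of Lemma 4

Let $Z$ be the subspace along which every $L(\cdot,y)$ is constant. If the second property holds for $L$, take $\bar L=L$.

Otherwise $\sum_yL(\cdot,y)$ is bounded on a ray with direction $z\in Z^\perp\setminus\{0\}$. By nonnegativity, each $L(\cdot,y)$ is bounded on that ray. It is therefore non-increasing along $z$ from every base point [15, Theorem 8.6]. Replace $L$ by $\lim_{s\to\infty}L(\cdot+sz,y)$. This limit is a surrogate, is at most $L$, and is constant along $Z+\mathbb Rz$.

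Pointwise convergence of finite convex functions is uniform on compact sets, so the first property holds. That property is preserved when the step is repeated, and the process stops after at most $m$ steps. ∎

### A.2 Proof of Lemma 5

Choose $S\subseteq X_0$ to maximize $D^{-2|S|}\det\big(\langle\Phi(x),\Phi(x')\rangle\big)_{x,x'\in S}$, where the empty set has value $1$. Adding a point to a set multiplies this quantity by $D^{-2}$ times the squared distance of its feature from the span of the previous features.

By maximality, each feature from $S$ has distance at least $D$ from the span of the others. Likewise, every feature is within $D$ of the span of $\Phi(S)$. The features are rich if $|S|\ge N$ and poor otherwise. ∎

### A.3 Proof of Proposition 6

Let the marginal be uniform on $x_1,\dots,x_N$, with class distribution $\eta(-s)$ everywhere. Let $n_j$ be the number of samples at $x_j$ and, if $n_j\ge1$, let $\hat\eta_j$ be their empirical class distribution.

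**A competitor that fits the noise.** Put $\theta_j=\theta(\hat\eta_j)$ if $n_j\ge1$ and $\hat\eta_j\in\Delta_p$. Otherwise call $j$ exceptional and put $\theta_j=0$. Since $\mathbb E[1/(n_j+1)]\le N/n$,

$$\mathbb E\big[\|\hat\eta_j-\eta(-s)\|_1^2;\ n_j\ge1\big]\le K\,\mathbb E[1/n_j;\ n_j\ge1]\le2Ks^2 .$$

Hence $\mathbb E\|\theta_j\|^2\le Cu(s)^2$.

Richness gives vectors $a_j$ with $\|a_j\|\le1/D$, $\langle a_j,\Phi(x_j)\rangle=1$, and $\langle a_j,\Phi(x_i)\rangle=0$ for $i\ne j$. Let

$$b=\frac1N\sum_j\theta_j,\qquad W=\sum_j(\theta_j-b)\,a_j^\top,$$

so that $b+W\Phi(x_j)=\theta_j$. The vectors $\theta_j-b$ are exchangeable and sum to zero. Put $V=\mathbb E\|\theta_1-b\|^2\le\mathbb E\|\theta_1\|^2$. Then $\mathbb E\langle\theta_i-b,\theta_j-b\rangle=-V/(N-1)$ for $i\ne j$, and

$$\mathbb E\|W\|^2=\frac V{N-1}\Big(N\sum_j\|a_j\|^2-\Big\|\sum_ja_j\Big\|^2\Big)\le\frac{2VN}{D^2}.$$

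By Hoeffding's inequality, $\mathbb E[n_j;\ j\text{ exceptional}]\le\max_{i\ge1}iKe^{-ip^2/2}\le C$. The expected fraction of samples at exceptional points is thus at most $Cs^2$, and the competitor's loss there is at most $B$. At every other point it attains $\underline R_L(\hat\eta_j)$. Comparing it with $\hat f$ in (3) gives

$$\mathbb E\sum_j\frac{n_j}n\mathtt{Regret}_L(\hat f(x_j),\hat\eta_j)\le E:=\zeta+Cs^2+Cu(s)^2N/D^2 .$$

Write $t_j=\varphi(\hat f(x_j))$. By (1) and Jensen's inequality,

$$\mathbb E\sum_j\frac{n_j}n\mathtt{Regret}_\ell(t_j,\hat\eta_j)\le\psi(E).\tag{7}$$

**Fitting the noise causes errors.** Let $H=2\max|\ell|$, which is a Lipschitz constant of $\mathtt{Regret}_\ell(t,\cdot)$ for $\|\cdot\|_1$. Let $A_j$ be the event

$$\tfrac12\le n_js^2\le2\quad\text{and}\quad\|\hat\eta_j-\eta(s)\|_1\le as/(2H).$$

We claim that $\Pr(A_j)\ge c$ for $s\le s_0$. The first condition has probability tending to $1$ as $s\to0$. Condition on $n_j$, and take any sequence with $s\to0$ along which $n_js^2$ converges in $[1/2,2]$. By the central limit theorem, $(\hat\eta_j-\eta(-s))/s$ converges to a Gaussian that is nondegenerate on the sum-zero hyperplane. Since $(\eta(s)-\eta(-s))/s\to2v$, the probability of the second condition has a positive limit. The claim follows by passing to subsequences.

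On $A_j$ we have $1/N\le2n_j/n$, and (2) gives

$$\mathtt{Regret}_\ell(t_j,\eta(-s))\ge as/2-\mathtt{Regret}_\ell(t_j,\hat\eta_j).$$

Averaging over $j$ and using (7) proves the proposition. ∎

### A.4 Proof of Lemma 7

Write $\Phi=\Phi_\parallel+\Phi_\perp$, where $\Phi_\parallel$ is the projection onto the subspace given by poorness. Then $\|\Phi_\perp\|\le D$ on $X_0$. Let $\mathcal E$ be the space of functions $b+\langle q,\Phi_\parallel(\cdot)\rangle$ on $X_0$. Its dimension is at most $N$.

**Step 1: matching moments.** Bernstein's inequality [6] states that a polynomial $\pi$ of degree at most $k$ satisfies

$$|\pi'(t)|\le k\,(1/4-t^2)^{-1/2}\max_{[-1/2,1/2]}|\pi|\qquad(|t|<1/2).$$

Hence $|\pi(3\delta)-\pi(-\delta)|\le10k\delta\max_{[-1/2,1/2]}|\pi|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\beta_0$ on $[-1/2,1/2]$ with $\|\beta_0\|_1\le10k\delta$ such that

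$$\sigma(\pi):=\pi(3\delta)-\pi(-\delta)-\beta_0(\pi)$$

vanishes on all these polynomials. As a signed measure, $\sigma$ has $\|\sigma\|_1\le3$.

**Step 2: a spectral bound.** We use two facts about the Legendre polynomial $P_j$ of degree $j$ in dimension $d$ [1, Chapter 2].

- By the Funk–Hecke formula, a spherical harmonic $Y$ of degree $j$ has average $P_j(t)Y(w)$ on the slice $\{x:\langle w,x\rangle=t\}$.
- By Laplace's formula, $P_j(t)=\mathbb E(t+i\sqrt{1-t^2}\,z)^j$, where $z$ is one coordinate of a uniform point of $\mathbb S^{d-2}$.

Put $d_0=(d-2)/2$. The variable $U=1-z^2$ has law $\mathrm{Beta}(d_0,1/2)$. It stochastically dominates $\mathrm{Beta}(d_0,1)$, because the ratio of their densities is increasing. For $|t|\le1/2$ and $j>k$ we obtain

$$|P_j(t)|\le\mathbb E\,e^{-3jU/8}\le\int_0^\infty e^{-3jz/8}d_0z^{d_0-1}\,dz\le(2d_0)^{d_0}\Big(\frac8{3j}\Big)^{d_0}\le\Big(\frac{3d}k\Big)^{d_0}.$$

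Push the uniform measures on the sphere and on the slices forward to $X_0$ by a Borel nearest-point map. Call the results $\mu_0$ and $\nu_{w,t}$, and put $\sigma_w=\int\nu_{w,t}\,d\sigma(t)$. The averaging operator defined by $\sigma$ has eigenvalues $\sigma(P_j)$, which vanish for $j\le k$. For uniform $w$ and any function $h$ on $X_0$, it follows that

$$\mathbb E_w\,\sigma_w(h)^2\le\tau^2\|h\|^2_{L^2(\mu_0)},\qquad\tau=3(3d/k)^{d_0}.\tag{8}$$

By (5), $\tau^2n\le9(k/(30d))^2\le k^2/900$. Therefore

$$\tau\sqrt N\le\tau\sqrt M\le k\delta/30.\tag{9}$$

**Step 3: choosing $w$.** Let $h_i$ be an orthonormal basis of $\mathcal E$ in $L^2(\mu_0)$, and let $\Pi$ be the orthogonal projection onto $\mathcal E$. Apply $\Pi$ coordinatewise and put $\Phi^\circ=\Phi_\perp-\Pi\Phi_\perp$. Then $\mu_0(\|\Phi^\circ\|^2)\le D^2$. By (8), some $w$ satisfies

$$\frac1N\sum_i\sigma_w(h_i)^2+\frac1{D^2}\|\sigma_w(\Phi^\circ)\|^2\le2\tau^2 .$$

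Every function $h=b+\langle q,\Phi\rangle$ equals $\Pi h+\langle q,\Phi^\circ\rangle$. Hence

$$|\sigma_w(h)|\le\tau\sqrt{2N}\,\|h\|_\infty+\sqrt2\,\tau D\|q\|.$$

Restoring the term $\beta_0$ and using (9), we get

$$|(\nu_{w,3\delta}-\nu_{w,-\delta})(h)|\le11k\delta\,\|h\|_\infty+\frac D{\sqrt M}\|q\| .$$

Regard $(\nu_{w,3\delta}-\nu_{w,-\delta})(h)$ as a linear functional of the pair $(h,q)$. By Hahn–Banach it extends to all pairs as $\beta(h)+\langle q_0,q\rangle$, with $\|\beta\|_1\le11k\delta$ and $\|q_0\|\le D/\sqrt M$. In particular, $\beta(1)=0$ and $(\nu_{w,3\delta}-\nu_{w,-\delta}-\beta)(\Phi)=q_0$.

**Step 4: sparsification.** Let $\nu$ be any probability measure on $X_0$. We find a probability measure $\nu'$, on at most $3M$ points of its support, with $\|(\nu'-\nu)(\Phi)\|\le2D/\sqrt M$.

Put $\chi(z)=M^{-2}-(M^{-1}-z)_+^2$, so that $0\le\chi(z)\le2z/M$ for $z\ge0$. Among the probability measures on the support of $\nu$ that agree with $\nu$ on $\mathcal E$, let $\nu'$ minimize

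$$\|(\nu'-\nu)(\Phi_\perp)\|^2+2D^2\sum_x\chi(\nu'_x).$$

The value at $\nu$ is at most $4D^2/M$, which gives the error bound.

Let $I=\{x:0<\nu'_x<1/M\}$. The vectors $z\in\mathbb R^I$ that annihilate $\mathcal E$ form a space of dimension at least $|I|-N$. For each such $z$, second-order optimality gives $\|\sum_xz_x\Phi_\perp(x)\|^2\ge2D^2\|z\|^2$. The Gram matrix of $(\Phi_\perp(x))_{x\in I}$ has trace at most $D^2|I|$. Thus $2(|I|-N)\le|I|$, and $\nu'$ has at most $M+2N\le3M$ atoms.

Apply this to $\nu_{w,3\delta}$, to $\nu_{w,-\delta}$, and, after normalization, to the positive and negative parts of $\beta$. Their total mass is at most $3$, so the added error is at most $6D/\sqrt M$. The resulting measures have all the stated properties. ∎

### A.5 Proof of Proposition 8

Put $\eta^*=\eta(\delta)$, $\theta^*=\theta(\eta^*)$ and $\xi_y=\xi_y(\eta^*)$. For a score $\theta$, define

$$e_y=L(\theta,y)-\bar L(\theta^*,y),\qquad Q=\langle\eta^*,e\rangle=\mathtt{Regret}_L(\theta,\eta^*),\qquad h=\sum_yv_y\langle\xi_y,\theta-\theta^*\rangle .$$

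**Pointwise bounds.** We have $-B\le e_y\le(Q+B)/p$. The numbers $e_y-\langle\xi_y,\theta-\theta^*\rangle$ are nonnegative and have $\eta^*$-average $Q$, so each is at most $Q/p$. Therefore

$$|\langle v,e\rangle-h|\le CQ,\qquad|h|\le C_1(1+Q)\tag{10}$$

for a constant $C_1$. Since $e_y+B\ge0$, we also have

$$\langle\eta(s),e\rangle\ge pQ-B\quad\text{for all }s.\tag{11}$$

On the support of $\nu_\pm$, Taylor's theorem gives $\eta(\langle w,x\rangle)=\eta^*\pm2\delta v+\mathcal O(\delta^2)$. For small $\delta$, (10) then yields

$$\langle\eta(\langle w,x\rangle),e\rangle\ge Q/2\pm2\delta h-C\delta^2.\tag{12}$$

**The population risk.** Let $T$ be the joint support from Lemma 7, and let $\mathrm{Unif}_T$ be the uniform distribution on it. For a large constant $\Lambda\ge4C_1/p$, put

$$G=\Lambda\big(\delta|\beta|+k\delta^2\,\mathrm{Unif}_T\big),\qquad\mu=\frac{\nu_++\nu_-+G}{2+G(1)} .$$

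Here $G(1)\le12\Lambda k\delta^2\le1$ when $\delta\le\delta_0$, so $\mu\ge\nu_-/3$. Let $P$ have marginal $\mu$ and class distribution $\eta(\langle w,x\rangle)$.

Fix any $f=b+W\Phi$, and regard $e$, $Q$ and $h$ as functions of $x$ by substituting $\theta=f(x)$. Then $h$ is a constant plus $\langle q,\Phi\rangle$ with $\|q\|\le C\|W\|$. Lemma 7 and (10) give

$$(\nu_+-\nu_-)(h)\ge-C_1\int(1+Q)\,d|\beta|-C\|W\|D/\sqrt M .$$

Integrate (12) against $\nu_\pm$ and (11) against $G$. Since $2C_1\delta|\beta|\le(p/2)G$, we obtain

$$\mathbb E_P\,e_y(x)\ge\frac p2\mu(Q)-Ck\delta^2-C\delta\|W\|D/\sqrt M.\tag{13}$$

**The empirical risk.** Let $\hat P$ be the empirical measure. For $x\in T$, put

$$\omega_x=\frac{\hat P(x,\cdot)-P(x,\cdot)}{\mu(x)}\in\mathbb R^K,\qquad t_x=\|\omega_x\|_1 .$$

By (5), each cell $(x,y)\in T\times\mathcal Y$ has expected count at least $p\Lambda k/36$, and there are at most $12Kn\le12Ke^k$ cells. For large $\Lambda$, the multiplicative Chernoff bound shows that $\max_xt_x\le p^2/32$ with probability at least $3/4$. Also $\mathbb E\sum_x\mu(x)t_x^2\le K|T|/n$. By Markov's inequality, with probability at least $1/2$ we have both

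$$\max_xt_x\le p^2/32\qquad\text{and}\qquad\sum_x\mu(x)t_x^2\le48KM/n.\tag{14}$$

Assume (14) and fix $x\in T$. Write

$$\omega_x=\langle\omega_x,\mathbf 1\rangle\,\eta^*+\frac p8(\tilde\eta-\eta^*).$$

This defines a vector $\tilde\eta$ with sum $1$ and $\|\tilde\eta-\eta^*\|_1\le16t_x/p\le p/2$, so $\tilde\eta\in\Delta_p$. Let $\bar L(\theta)$ denote the loss vector. The optimality of $\theta(\tilde\eta)$ and of $\theta^*$ gives

$$\langle\tilde\eta,e\rangle\ge\langle\tilde\eta,\bar L(\theta(\tilde\eta))-\bar L(\theta^*)\rangle\ge\langle\tilde\eta-\eta^*,\bar L(\theta(\tilde\eta))-\bar L(\theta^*)\rangle .$$

The chosen subgradients at both scores have norm at most $B$. Each coordinate of the last difference is therefore at most $B(\|\theta(\tilde\eta)\|+\|\theta^*\|)\le Cu(\delta)(1+t_x/\delta)$ in absolute value. Consequently,

$$\langle\omega_x,e\rangle\ge-\frac p4Q-Cu(\delta)\big(t_x+t_x^2/\delta\big).$$

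Average this over $\mu$ and add (13). Use (14), the bound $\sqrt{M/n}\le\delta$, and the inequality $\|W\|^2-z\|W\|\ge-z^2/4$. We find that, simultaneously for all $f$,

$$\mathbb E_{\hat P}\,e_y(x)+\|W\|^2\ge\frac p4\mu(Q)-C\Big(k\delta^2+\frac{\delta^2D^2}M+u(\delta)\sqrt{\frac Mn}\Big).$$

For $f=\hat f$, the left-hand side is at most $\zeta$, by comparison with the constant score $\theta^*$. Since $\mu\ge\nu_-/3$, this proves (6). ∎

### A.6 Proof of Theorem 9

We choose a large constant $A$, then a small constant $c_1$, then a large constant $A'$, and finally $\varepsilon_0$. Put $q=(2\alpha-1)/(\alpha(3-2\alpha))\in(0,1]$ and

$$\gamma=A'\varepsilon^q,\qquad\delta=\gamma^\alpha,\qquad N=\lceil A^2\varepsilon^2n\rceil,\qquad D^2=N\varepsilon^{-1/\alpha}.$$

Let $X_0$ be a finite $\delta^2$-net, and normalize to $\lambda=1$ and $\zeta=2\varepsilon^{1/\alpha}$. By (4), we may assume $A^2\varepsilon^2n\ge2$. Then $N\le2A^2\varepsilon^2n$ and $s=\sqrt{N/n}\in[A\varepsilon,2A\varepsilon]$. Since $\alpha>1/2$, we have $s^2\le\varepsilon^{1/\alpha}$ for small $\varepsilon$.

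If the features were rich, Proposition 6 would give regret at least

$$cA\varepsilon-2\psi(C\varepsilon^{1/\alpha})\ge(cA-C)\varepsilon,$$

where $c$ and $C$ do not depend on $A$. This exceeds $\varepsilon$ for large $A$, so the features are poor.

Put $M=\lceil c_1^2\gamma^2n\rceil$ and $k=\lfloor c_1\gamma/\delta^2\rfloor$, and suppose that $n\le(k/(30d))^d$. Since $A'\varepsilon\le\gamma\le\delta$, condition (5) holds when $c_1\le1/11$ and $A'\ge A/c_1$. Using $\varepsilon^{2-1/\alpha}=(\gamma/A')^{3-2\alpha}$, we bound the four terms in (6):

$$\zeta\le\frac{2\gamma}{A'},\qquad k\delta^2\le c_1\gamma,\qquad\frac{\delta^2D^2}M\le\frac{2A^2\gamma}{c_1^2A'},\qquad u(\delta)\sqrt{\frac Mn}\le2Bc_1\gamma .$$

Thus $\Gamma\le Cc_1\gamma$ for large $A'$, and $\psi(\Gamma)\le a\delta/4$ by the choice of $c_1$.

On the event (6), Jensen's inequality and (1) show that the $\nu_-$-average of $\mathtt{Regret}_\ell(\varphi(\hat f(x)),\eta(\delta))$ is at most $a\delta/4$. By (2) and the first property in Lemma 7, the $\nu_-$-average of the true target regret is at least $3a\delta/4-C\delta^2\ge a\delta/2$. The expected regret under $P$ is then at least $a\delta/12$, which exceeds $\varepsilon$ for large $A'$. This is a contradiction.

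Hence $n>(k/(30d))^d$. Since $k\asymp\gamma^{1-2\alpha}\asymp\varepsilon^{-\rho}$, the first bound follows. For the second, restrict the machine to the unit sphere of a subspace of dimension $d'=\min\{d,\lfloor k/90\rfloor\}\ge3$. The same argument gives $n\ge3^{d'}$. ∎

### A.7 Proof of Theorem 10

Rescale the scores so that $\phi'(0)=-1$. This leaves $\Psi$ unchanged and is absorbed into $\Phi$. Then $\phi(\theta)\ge1-\theta$, so $\bar L=L$. Put $g(s)=\eta_+(s)-\eta_-(s)$. The crossing condition says that $g(0)=0$ and $g'(0)\ne0$. Reversing the curve if necessary, assume $g'(0)>0$. Define

$$\Xi(t)=\max_{t\le z\le1}\Psi(z)/z^2\qquad(0<t\le1).$$

**Uniform constants.** Let $\eta\in\Delta_p$ with $z_0=\eta_+-\eta_-\in[0,1-p]$. The case $z_0<0$ is symmetric. The minimizer $\theta=\theta(\eta)$ is nonnegative and has risk at most $1$. Since $\phi(-\theta)\ge1+\theta$, we get $\phi(\theta)\le1$. Using this $\theta$ in the definition of $\Psi$ gives

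$$\Psi(z)\ge(z-z_0)\,\theta/2\qquad(z_0\le z\le1).$$

Take $z=z_0+p\max\{z_0,t\}$. Monotonicity of $\Psi$ gives $\Psi(z)\le4\,\Xi(t)\max\{z_0,t\}^2$. Therefore

$$|\theta(\eta)|\le\frac8p\,\Xi(t)\max\{z_0,t\},\qquad u(s)\le\frac8p\,\Xi(t)\max\{s,t\}.\tag{15}$$

With $t=1$, this gives $|\theta(\eta)|\le8/p$. Both losses at $\theta$ are at most $2/p$. The subgradients satisfy $\xi_+\ge-1$, $\xi_-\ge1$ and $\eta_+\xi_++\eta_-\xi_-=0$, so they are bounded by $2/p$. We may thus take $B=8/p$, and the constants in Propositions 6 and 8 do not depend on $\phi$.

**Two scales.** We choose a large $A$, a small $c_1$ and a large $A'$, in this order. We may assume that $\kappa=\Psi(\varepsilon)/\varepsilon^2$ exceeds any required constant, since otherwise the theorem is trivial for small $c$.

Let $z_1$ maximize $\Psi(z)/z^2$ on $[\varepsilon,1]$, and let $z_2$ maximize it on $[A'z_1,1]$. Then $\Xi(z_i)=\Psi(z_i)/z_i^2$. Convexity and the bound $\Psi(z)\le z$ give

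$$\Xi(z_1)\ge\kappa,\qquad\Xi(z_2)\ge\kappa/A',\qquad z_i\le1/\Xi(z_i),\qquad\Psi(z_2)\ge A'\Psi(z_1).$$

In particular, both $z_i$ are small. Choose $\delta\asymp z_2$ with $g(\delta)=z_2$, and let $X_0$ be a finite $\delta^2$-net. Normalize to $\lambda=1$ and $\zeta=2\Psi(z_1)$.

**Rich features.** Put $N=\lceil A^2z_1^2n\rceil$ and $D^2=A^4n\Psi(z_1)$. By (4), we may assume $A^2z_1^2n\ge2$, so $s=\sqrt{N/n}\in[Az_1,2Az_1]$. For large $\kappa$ we have $s^2\le\Psi(z_1)$. Applying (15) with $t=z_1$ gives $u(s)^2N/D^2\le C\Psi(z_1)$.

If the features were rich, Proposition 6 and the concavity of $\psi$ would give regret at least $(cA-C)z_1>\varepsilon$. So the features are poor.

**Poor features.** Put $M=\lceil c_1^2\delta^2n\rceil$ and $k=\lfloor c_1\Xi(z_2)\rfloor$, and suppose that $n\le(k/(30d))^d$. We have $k\delta\le Cc_1$, and $c_1\delta\ge Az_1$ for large $A'$, so (5) holds. Applying (15) with $t=z_2$, we obtain

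$$\Gamma\le C\Big(\frac1{A'}+c_1+\frac{A^4}{c_1^2A'}\Big)\Psi(z_2)\le\frac12\Psi(z_2).$$

Every score $\theta\le0$ has $\mathtt{Regret}_L(\theta,\eta(\delta))\ge\Psi(z_2)$. On the event (6), it follows that $\hat f>0$ on at least half of the mass of $\nu_-$. There $g(\langle w,x\rangle)\le-cz_2$. The expected regret is therefore at least $cz_2\ge cA'\varepsilon>\varepsilon$, a contradiction.

Hence $n>(k/(30d))^d$ with $k\ge c_1\kappa/(2A')$. Restricting to dimension $\min\{d,\lfloor k/90\rfloor\}$, as in A.6, completes the proof. ∎

### A.8 Proof of Theorem 11

**A common reduction.** Let $L$ have polynomial growth, and let $k\ge1$ and $0<\gamma\le1/2$. Suppose that $\pi:[-1,1]\to\mathbb R^m$ is a polynomial of degree at most $k$, bounded by a constant, with

$$\mathtt{Regret}_{\bar L}(\pi(s),\eta(s))\le\gamma\quad\text{for all }s.\tag{16}$$

We show that $n=\lceil(e^k/\gamma)^C\rceil$ samples give expected target regret at most $\psi(4\gamma)+\gamma$. Call a quantity *moderate* if it is at most $(e^k/\gamma)^{\mathcal O(1)}$.

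Take $\Phi(x)=k^{-1/2}(x,x^{\otimes2},\dots,x^{\otimes k})$, which has norm $1$. The polynomial $z\mapsto\pi(\|w\|z+w_0)$ is bounded on $[-1,1]$. By its Chebyshev expansion, its coefficients are $e^{\mathcal O(k)}$. Thus $\pi(\langle w,x\rangle+w_0)=b^*+W^*\Phi(x)$ with $\|W^*\|\le F=e^{\mathcal O(k)}$. Set $\lambda=\gamma/F^2$.

Except with probability $Ke^{-np^2/2}$, every label has empirical frequency at least $p/2$. On this event, consider (3) with $\bar L$ in place of $L$ and with $b\in Z^\perp$. Suppose that $(b,W)$ has objective value at most $B$. Then $\|W\|$ is moderate. For each $y$ there is also a vector $z_y$ with $\|z_y\|\le\|W\|$ and $\bar L(b+z_y,y)\le2B/p$. Convexity gives

$$\bar L(b/2,y)\le\tfrac12\bar L(b+z_y,y)+\tfrac12\bar L(-z_y,y),$$

which is moderate. Since $\sum_y\bar L(\cdot,y)$ grows at least linearly on $Z^\perp$, $\|b\|$ is moderate too.

A minimizer therefore exists and lies in a fixed ball of moderate radius. On this ball, the loss has a moderate bound and a moderate Lipschitz constant. The vector-contraction inequality [13] bounds the Rademacher average of a Lipschitz loss by $\sqrt2$ times its Lipschitz constant times the coordinatewise Rademacher average of the scores. Hence the expected uniform deviation between empirical and population risks is a moderate number divided by $\sqrt n$, independently of $d$.

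Comparison with $(b^*,W^*)$ now shows that this event contributes at most $3\gamma$ to the expected $\bar L$-regret. Shift the intercept by Lemma 4. This gives a minimizer of (3) within any prescribed positive tolerance, and the corresponding contribution to its $L$-regret is at most $4\gamma$. Off the event, return any minimizer within the tolerance. The target regret is bounded, so this contributes at most $\gamma$. Jensen's inequality and (1) complete the reduction.

**Case 1.** Jackson's kernel [6] provides probability measures $J_k(s,\cdot)$ on $[-1,1]$ that depend on $s$ as polynomials of degree at most $k$ and satisfy $\int|z-s|\,J_k(s,dz)\le C/k$. The least-norm minimizer is Borel in $\eta$, being a pointwise limit of continuous regularized minimizers. We can thus put

$$\pi(s)=\int\theta(\eta(z))\,J_k(s,dz).$$

The optimality of $\theta(\eta(z))$ gives

$$\mathtt{Regret}_{\bar L}\big(\theta(\eta(z)),\eta(s)\big)\le B\|\eta(z)-\eta(s)\|_1\le C|z-s|.$$

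By convexity, (16) holds with $k=\mathcal O(1/\gamma)$. Take $\gamma$ to be a small multiple of $\varepsilon$.

**Case 2.** For the squared loss $\|\theta-\mathbf e_y\|^2$ and the cross-entropy loss, $\bar L=L$, and optimal scores are $\eta(s)$ and $\ln\eta(s)$ respectively. Both are analytic on $[-1,1]$, so (16) holds with $k=\mathcal O(\ln(1/\gamma))$. The plug-in link minimizes $R_\ell(\cdot,\hat\eta)$, where $\hat\eta=\theta$ or $\hat\eta=\mathrm{softmax}(\theta)$. Its target regret is $\mathcal O(\|\hat\eta-\eta\|_1)$. The Cauchy–Schwarz and Pinsker inequalities give $\psi(r)=\mathcal O(\sqrt r)$. Take $\gamma$ to be a small multiple of $\varepsilon^2$.

**Case 3.** Define

$$\Psi_\kappa(z)=\sqrt{z^2+\kappa^{-2}}-\kappa^{-1},\qquad\phi(\theta)=1-\theta+\max_{|z|\le1}\{z\theta-\Psi_\kappa(z)\}.$$

This loss is admissible and $2$-Lipschitz, with $\phi'(0)=-1$. The constants of the reduction are therefore independent of $\kappa$. By conjugate duality, $\Psi=\Psi_\kappa$, and $\kappa\le1/\varepsilon$ gives $\kappa/3\le\Psi(\varepsilon)/\varepsilon^2\le\kappa/2$.

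An optimal score at $\eta(s)$ is $\Psi_\kappa'(g(s))=g(s)/\sqrt{g(s)^2+\kappa^{-2}}$. For complex $s$ within distance $c/\kappa$ of $[-1,1]$, we have $|\mathrm{Im}\,g(s)|\le1/(2\kappa)$, so this function is analytic and bounded by $1$ there. By Bernstein's approximation theorem [6], some polynomial of degree $k$ approximates it uniformly on $[-1,1]$ within $C\kappa e^{-ck/\kappa}$.

Thus (16) holds with $\gamma=\Psi(\varepsilon/2)/4$ and $k=\mathcal O(\kappa\ln(1/\varepsilon))$. The expected target regret is at most $\varepsilon/2+\gamma\le\varepsilon$. ∎
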